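\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Pairs, Triples, or Neither:\\ When Is the Information in a Dropout Layer Geometric?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compression in the information plane is commonly explained by geometry: representations move closer together and become harder to tell apart. For dropout, where the noise is multiplicative, it has been unclear whether the mutual information (MI) between input and representation is a geometric quantity at all. We ask how many inputs must be compared at a time to determine MI up to a factor that depends only on the noise law, allowing an arbitrarily small distortion of the geometry. For i.i.d., input-independent noise whose density has monotone tails on the logarithmic scale, we prove that the answer is two, three, or infinity, and that a single neuron decides which. Whenever the answer is finite, one explicit kernel formula in triples of inputs equals MI up to such a factor, for every width, every network before the dropout layer, and every input distribution. Log-normal dropout needs pairs. Gaussian dropout needs triples: even the exact pairwise geometry of $N$ neurons leaves a worst-case ambiguity of order $\log N/\log\log N$. For bounded noise with a density, no finite number suffices. Among positive noises with a density, only the log-normal ones make MI an exact function of the geometry of boundedly many inputs.
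\end{abstract}

\section{Introduction}
\label{sec:introduction}

According to the information bottleneck hypothesis, a neural network first collects information about its input and later discards the part that the task does not need \citep{shwartz2017}. The second phase should appear as a drop of the mutual information (MI) between the input $X$ and a hidden representation $Z$. For deterministic networks and continuous inputs this MI is typically infinite \citep{amjad2020}, so the hypothesis has to be studied in stochastic networks.

For networks with additive Gaussian noise, \citet{goldfeld2019} identified what a drop of MI means: the representations cluster. \citet{adilova2023} showed that continuous dropout, a source of noise that is used in practice, also keeps MI finite under mild conditions. They observed compression that binning did not detect, and left open whether this compression is geometric. A later study of about 500 models found that low MI does not reliably coincide with class-wise clustering \citep{adilova2026}.

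An experiment can reject one geometric measure, but another measure might still work. We therefore ask two questions about all measures at once: i) For which dropout noises does the geometry of the activations determine $I(X;Z)$? ii) When it does, which geometric quantity is being measured?

To make this precise, we define the \emph{order} of a noise law as the least $k$ such that the geometry of $k$-tuples of activation vectors determines MI up to a constant factor. The constant may depend on the noise law, but not on the width, the weights, or the input distribution. Distances, kernels, nearest neighbors and neural collapse all belong to $k=2$.

Our main result answers both questions for i.i.d., input-independent noise whose density has monotone tails on the logarithmic scale. The order is always $2$, $3$, or $\infty$, and we give necessary and sufficient conditions for each case (Theorem~\ref{thm:trichotomy}). We introduce an upper bound on MI that compares each activation vector with a random crossover of two others, and we prove that it is tight up to a constant exactly when the order is finite. Thus, within this class, comparing four or more inputs never helps. All three cases occur: log-normal dropout has order $2$, Gaussian dropout has order $3$, and uniform dropout has order $\infty$. We also determine how far pairwise geometry can be off under Gaussian dropout, and which noises make MI exactly geometric.

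\section{Mutual Information and Geometry in Neural Networks}
\label{sec:related}

We use the following setting. The input $X$ has an arbitrary distribution on a set $\mathcal X$. A \emph{representation} is a measurable map $f:\mathcal X\to\R^N$, such as a network up to its first dropout layer. Its activations are $A=f(X)$, and
\[
Z=A\circ D,\qquad I(f):=I(X;Z)=I(A;Z),
\]
where $\circ$ is the element-wise product. Throughout, $D_1,\dots,D_N$ are i.i.d., independent of $X$, and have a density $p$. Activations may be positive, negative or zero. Additive noise is included, by applying the logarithm to positive activations and positive noise. Logarithms are natural.

Let $P_a$ be the law of $aD_1$, with density $p_a$ if $a\ne0$. We write
\[
\kappa(a,b)=\KL(P_a\Vert P_b),\qquad \beta(a,b)=-\log\int\sqrt{\diff P_a\,\diff P_b},\qquad K(t)=\kappa(t,1).
\]
Then $\kappa(a,b)=K(a/b)$ for $a,b\neq0$. Both $\kappa$ and $\beta$ are infinite if exactly one argument is zero. For vectors, they denote sums over the neurons. We write $u\lesssim v$ if $u\le Cv$ with $C$ depending only on the noise law.

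Many estimators used for information planes are geometric by construction \citep{geiger2022}. The closest rigorous link to MI is the pair of bounds of \citet{haussler1997}, obtained for mixture entropies by \citet{kolchinsky2017} and applied to networks by \citet{saxe2019}. If $A'$ is an independent copy of $A$, they state that
\begin{equation}\label{eq:pairwise}
B(f):=-\E_A\log\E_{A'}e^{-\beta(A,A')}\ \le\ I(f)\ \le\ G_2(f):=-\E_A\log\E_{A'}e^{-\kappa(A,A')}.
\end{equation}
If $\kappa\lesssim\beta$, Jensen's inequality shows that the two sides agree up to a constant. This covers additive Gaussian noise, for which MI is even known to be monotone under contractions \citep{aishwarya2024}. It also covers information dropout \citep{achille2018} with variances bounded above and away from zero, if the learned variance is counted as part of the state of a neuron.

It does not cover Gaussian dropout \citep{srivastava2014}. For $D_i\sim\mathcal N(1,\sigma^2)$,
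\begin{equation}\label{eq:gauss}
K(t)=\frac{(t-1)^2}{2\sigma^2}+\frac{t^2-1}{2}-\log|t|,\qquad
\beta(t,1)=\frac{(t-1)^2}{4\sigma^2(1+t^2)}+\frac12\log\frac{1+t^2}{2|t|}.
\end{equation}
As $t\to\infty$, the first quantity grows like $t^2$ and the second like $\log t$. We will see that no better choice of pairwise dissimilarity closes the resulting gap in \eqref{eq:pairwise}.

\section{The Geometric Order of Dropout Noise}
\label{sec:theory}

We take the geometry of $k$ inputs to be everything that can be said about their activation vectors without naming the neurons. For $\mathbf x=(x_1,\dots,x_k)\in\mathcal X^k$, with repetitions allowed, and $v\in\R^k$, let
\[
n_f(\mathbf x,v)=\#\{i:\ (f_i(x_1),\dots,f_i(x_k))=v\}.
\]

\begin{definition}\label{def:order}
Two representations $f,g:\mathcal X\to\R^N$ are \emph{$(k,\lambda)$-similar} if $\lambda^{-1}n_g(\mathbf x,v)\le n_f(\mathbf x,v)\le\lambda n_g(\mathbf x,v)$ for all $\mathbf x\in\mathcal X^k$ and $v\in\R^k$. They are \emph{$k$-congruent} if this holds with $\lambda=1$.

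The \emph{order} of the noise is the least $k$ for which there are $\lambda>1$ and $C<\infty$ such that $I(f)\le C\,I(g)$ for all widths, all input distributions, and all $(k,\lambda)$-similar $f,g$. If there is no such $k$, the order is $\infty$.
\end{definition}

Congruence says that on any $k$ inputs, $f$ and $g$ differ by a permutation of the neurons, which may depend on these inputs. Thus $2$-congruent representations have the same norms, inner products, $\ell_p$ distances and pairwise divergences. For every labeling they have the same within-class variances and distances between class means, which underlie measures of neural collapse \citep{papyan2020}. Their noise-free activations also have the same entropy under any binning that treats all neurons alike. The slack $\lambda>1$ asks that the dependence on geometry be stable under some small distortion.

We chose this generous notion of geometry to make the negative results strong. The positive results will be explicit formulas. The order is never $1$: a representation taking the values $(1,2)$ and $(2,1)$ is $1$-congruent to a constant one.

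\subsection{Two Obstructions}

Consider one neuron whose activation is $t\ne0$ with probability $\eps$ and $1$ otherwise, and let $J(t,\eps)$ be its MI. There are two immediate upper bounds, $\eps K(t)$ and the binary entropy of $\eps$. Our first condition says that the smaller one is tight.

\begin{definition}
The noise is \emph{regular} if there is $c_0\in(0,1]$ such that
\begin{equation}\label{eq:regular}
J(t,\eps)\ \ge\ c_0\,\eps\,\min\{K(t),\log(1/\eps)\}\qquad\text{for all }t\ne0,\ 0<\eps\le1/2.
\end{equation}
It is \emph{balanced} if $K(t)\lesssim K(1/t)$ for all $t\ne0$.
\end{definition}

Regularity fails when a divergence is caused mainly by outputs that are seldom observed. Balance fails when unusually large and unusually small activations are not comparably easy to detect.

\begin{theorem}\label{thm:obstructions}
Let the noise have a density.
\begin{enumerate}
\item[(i)] If it is not regular, its order is $\infty$.
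\item[(ii)] If it is not balanced, then for every $C$ there are $2$-congruent $f,g$ with $I(f)>C\,I(g)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:obstructions}. Our counterexamples have finitely many inputs. Replacing these by disjoint intervals and interpolating linearly turns them into ReLU networks with a linear last layer and a bounded input density.

\subsection{Regular Noise}

The reason for (ii) is that a pair of inputs shows that two activations differ, but not which of them is the exception. A third input can supply this. With independent copies $A',A''$ of $A$, define the \emph{crossover bound}
\begin{equation}\label{eq:G3}
G_3(f):=-\E_A\log\E_{A',A''}\prod_{i=1}^N\frac{e^{-\kappa(A_i,A_i')}+e^{-\kappa(A_i,A_i'')}}{2}.
\end{equation}
This is $G_2$ with $A'$ replaced by a vector that takes each neuron from $A'$ or $A''$ according to a fair coin.

We say that the noise has \emph{monotone tails} if, for some $r_0>1$, the function $|z|p(z)$ is monotone on each of the intervals $(-\infty,-r_0)$, $(-1/r_0,0)$, $(0,1/r_0)$ and $(r_0,\infty)$. This function is the density on the logarithmic scale. No smoothness, unimodality or moment condition is imposed.

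\begin{theorem}\label{thm:main}
Let the noise be regular and have monotone tails. There is a constant $C$, depending only on the noise law, such that for every width, representation and input distribution,
\[
I(f)\ \le\ G_3(f)\ \le\ C\,I(f).
\]
If the noise is also balanced, the same holds for $G_2$.
\end{theorem}

The proof (Appendix~\ref{app:main}) has three steps. First, for a single neuron the pairwise bound is tight even without balance. Second, conditioning on an additional noisy copy of the layer turns this into a clustering of the activation vectors whose cost is of order $I(f)$. Its centers are assembled neuron by neuron and need not resemble any actual activation vector. Third, a coupling replaces each center by a crossover of two actual activation vectors, or by one such vector if the noise is balanced.

Together, the two theorems give the classification.

\begin{theorem}[Trichotomy]\label{thm:trichotomy}
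Let the noise have a density with monotone tails. Its order is
\[
\begin{cases}
2&\text{if it is regular and balanced,}\\
3&\text{if it is regular and not balanced,}\\
\infty&\text{if it is not regular.}
\end{cases}
\]
Moreover, $G_3\lesssim I$ holds for all representations and input distributions if and only if the order is finite, and $G_2\lesssim I$ holds if and only if the order is $2$.
\end{theorem}

The short deduction is in Appendix~\ref{app:trichotomy}. One may also ask when the constant factor can be dropped.

\begin{theorem}\label{thm:exact}
Let the noise have a density. Suppose that for some $k$, all $k$-congruent $f,g$ satisfy $I(f)=I(g)$ for all input distributions. Then, conditionally on the sign of $D_1$, the variable $\log|D_1|$ is Gaussian. Conversely, log-normal noise has this property with $k=2$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. In additive terms, the Gaussian noise of \citet{goldfeld2019} is the only i.i.d.\ noise with a density for which MI is exactly geometric.

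\section{Geometric Estimation of MI under Continuous Dropout}
\label{sec:examples}

We now apply the classification to specific noises (proofs in Appendices~\ref{app:examples} and~\ref{app:gap}).

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(i)] Log-normal dropout has order $2$.
\item[(ii)] Gaussian dropout has order $3$ for every $\sigma>0$.
\item[(iii)] Every bounded noise with a density has order $\infty$.
\item[(iv)] If the noise is uniform on an interval in $[0,\infty)$, then for all $k$ and $C$ there are even $k$-congruent $f,g$ with $I(f)>C\,I(g)$.
\end{enumerate}
\end{proposition}

For Gaussian dropout, inserting \eqref{eq:gauss} into \eqref{eq:G3} therefore gives a formula in the noise-free activations that equals MI up to a factor depending only on $\sigma$. No pairwise formula achieves this, and the loss can be determined.

\begin{theorem}\label{thm:gap}
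Fix Gaussian dropout with $\sigma>0$. Let $\Delta_N$ be the supremum of $I(f)/(1+I(g))$ over all input distributions and all $2$-congruent $f,g$ of width $N$ with $I(g)<\infty$. For all sufficiently large $N$,
\[
\frac{\log N}{\log\log N}\ \lesssim\ \Delta_N\ \lesssim\ \frac{\log N}{\log\log N}.
\]
\end{theorem}

The extremal example is simple. In $f$, each input raises one neuron of its own from $1$ to $\log N$. In $g$, each input lowers one neuron of its own from $\log N$ to $1$. After padding with constant neurons, any two inputs look the same in both. The raised neuron stands out from the noise and identifies the input. The lowered neuron is hidden among the many neurons that the noise has pushed close to zero.

\section{Information Planes under Different Dropout Noises}
\label{sec:planes}

For regular noise with monotone tails, Theorem~\ref{thm:main} holds with the same constant at every epoch of training. A drop of MI by a factor larger than $C$ forces a drop of $G_3$, and conversely. If $Y$ is a class label, applying the theorem within each class gives the same statement for $I(X;Z|Y)=I(X;Z)-I(Y;Z)$ and the class-averaged crossover bound.

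The theorem also tells us when two kinds of dropout measure the same property of a representation. Let $\tilde I$ and $\tilde K$ refer to a second noise law.

\begin{corollary}\label{cor:comparison}
Let both noises have densities, and let the second be regular with monotone tails. There is a $C$ with $I(f)\le C\tilde I(f)$ for all representations and input distributions if and only if there is a $C'$ with $K(t)\le C'\tilde K(t)$ for all $t\ne0$.
\end{corollary}

The proof is in Appendix~\ref{app:trichotomy}. For log-normal dropout, $K(t)$ is proportional to $(\log t)^2$ for $t>0$. This is smaller than \eqref{eq:gauss} by an unbounded factor as $t\to\infty$, and larger by an unbounded factor as $t\to0$. Hence neither of the two MIs bounds the other up to a constant, even for positive activations.

\section{Discussion}
\label{sec:discussion}

Whether compression under dropout is geometric depends on the noise. For densities with monotone tails, we showed that MI is determined up to constants by pairs, by triples, or by no bounded number of inputs. For Gaussian dropout, the case that prompted the question, MI is geometric, but the geometry is not one of distances.

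The results have limits. The constants depend on the noise law and we have not optimized them. The gap in Theorem~\ref{thm:gap} is a worst case and grows slowly, so we do not claim that it explains the experiments of \citet{adilova2023,adilova2026}. Like MI itself, $G_3$ is a property of a distribution, and we do not study its estimation from samples. We treat a dropout layer preceded by a deterministic map, and we make no statement about whether training causes compression or whether compression helps generalization. Finally, we do not know whether densities with oscillating tails can have finite orders above three.

\begin{thebibliography}{99}
\bibitem[Achille and Soatto(2018)]{achille2018} A.~Achille and S.~Soatto. Information dropout: Learning optimal representations through noisy computation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 40(12), 2018.
\bibitem[Adilova et~al.(2023)]{adilova2023} L.~Adilova, B.~C. Geiger, and A.~Fischer. Information plane analysis for dropout neural networks. In \emph{ICLR}, 2023. arXiv:2303.00596.
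\bibitem[Adilova et~al.(2026)]{adilova2026} L.~Adilova, H.~Petzka, A.~Fischer, and B.~C. Geiger. Geometric and information compression of representations in deep learning. arXiv:2606.21593, 2026.
\bibitem[Aishwarya and Li(2024)]{aishwarya2024} G.~Aishwarya and D.~Li. The Kneser--Poulsen phenomena for entropy. arXiv preprint, 2024.
\bibitem[Amjad and Geiger(2020)]{amjad2020} R.~A. Amjad and B.~C. Geiger. Learning representations for neural network-based classification using the information bottleneck principle. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 42(9), 2020.
\bibitem[Austin(2020)]{austin2020} T.~Austin. Multi-variate correlation and mixtures of product measures. \emph{Kybernetika}, 56(3), 2020.
\bibitem[Geiger(2022)]{geiger2022} B.~C. Geiger. On information plane analyses of neural network classifiers---a review. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 33(12), 2022.
\bibitem[Goldfeld et~al.(2019)]{goldfeld2019} Z.~Goldfeld, E.~van~den Berg, K.~Greenewald, I.~Melnyk, N.~Nguyen, B.~Kingsbury, and Y.~Polyanskiy. Estimating information flow in deep neural networks. In \emph{ICML}, 2019.
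\bibitem[Haussler and Opper(1997)]{haussler1997} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 25(6), 1997.
\bibitem[Kolchinsky and Tracey(2017)]{kolchinsky2017} A.~Kolchinsky and B.~D. Tracey. Estimating mixture entropy with pairwise distances. \emph{Entropy}, 19(7), 2017.
\bibitem[Marcinkiewicz(1939)]{marcinkiewicz1939} J.~Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.}, 44, 1939.
\bibitem[Montanari(2008)]{montanari2008} A.~Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19(4), 2008.
\bibitem[Papyan et~al.(2020)]{papyan2020} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem[Saxe et~al.(2019)]{saxe2019} A.~M. Saxe, Y.~Bansal, J.~Dapello, M.~Advani, A.~Kolchinsky, B.~D. Tracey, and D.~D. Cox. On the information bottleneck theory of deep learning. \emph{J. Stat. Mech.}, 2019.
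\bibitem[Shwartz-Ziv and Tishby(2017)]{shwartz2017} R.~Shwartz-Ziv and N.~Tishby. Opening the black box of deep neural networks via information. arXiv:1703.00810, 2017.
\bibitem[Srivastava et~al.(2014)]{srivastava2014} N.~Srivastava, G.~Hinton, A.~Krizhevsky, I.~Sutskever, and R.~Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. \emph{JMLR}, 15, 2014.
\bibitem[Verd\'u(1990)]{verdu1990} S.~Verd\'u. On channel capacity per unit cost. \emph{IEEE Trans. Inf. Theory}, 36(5), 1990.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Standard Inequalities}

The Gibbs variational principle states that, for a probability measure $\nu$ and a function $\phi$ with values in $[0,\infty]$,
\begin{equation}\label{eq:gibbs}
-\log\int e^{-\phi}\,\diff\nu=\min_\rho\Big\{\KL(\rho\Vert\nu)+\int\phi\,\diff\rho\Big\}.
\end{equation}
If the left side is finite, the minimum is attained at $\diff\rho\propto e^{-\phi}\diff\nu$. By data processing, every event $E$ satisfies
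\begin{equation}\label{eq:test}
\KL(P\Vert Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\end{equation}

For a vector $a$, let $P_a$ be the product of the $P_{a_i}$. For any laws $\nu,\rho$ on $\R^N$, data processing gives $\KL(P_a\Vert\int P_b\,\nu(\diff b))\le\KL(\rho\Vert\nu)+\int\kappa(a,b)\rho(\diff b)$. Also $I(f)\le\E\,\KL(P_A\Vert Q)$ for every $Q$. Hence, for every $\nu$ and every random vector $\hat A$ coupled with $A$,
\begin{equation}\label{eq:upper}
I(f)\le-\E\log\int e^{-\kappa(A,b)}\nu(\diff b),\qquad I(f)\le I(A;\hat A)+\E\,\kappa(A,\hat A).
\end{equation}
Taking for $\nu$ the law of the crossover of $A'$ and $A''$ proves $I(f)\le G_3(f)$ for every noise.

The squared Hellinger distance $\int(\sqrt{\diff P}-\sqrt{\diff Q})^2$ is at most $\KL(P\Vert Q)$. Let $h(t)$ be its value for $P_t$ and $P_1$. Then $h\le\min\{K,2\}$ and $h(t/s)\le2h(t)+2h(s)$. The function $h$ is continuous on $\R\setminus\{0\}$, since dilations are continuous in $L^2$, and it tends to $2$ as $|t|\to0$ or $|t|\to\infty$. Finally,
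\begin{equation}\label{eq:Jh}
J(t,\eps)\ge\tfrac12\eps h(t)\quad(\eps\le\tfrac12),\qquad J(t,\tfrac12)\le\int\frac{(p_t-p_1)^2}{2(p_t+p_1)}\le h(t).
\end{equation}
The first inequality follows from the Hellinger triangle inequality through the mixture. The second follows by bounding KL by $\chi^2$.

\subsection{Proof of Theorem~\ref{thm:obstructions}}
\label{app:obstructions}

We use the pulse-position argument known from capacity per unit cost \citep{verdu1990}.

\begin{lemma}\label{lem:blocks}
Fix $t\neq0$ and $0\le r<K(t)$. Let $X$ be uniform on $M$ inputs. Suppose that each input has a block of $m$ neurons that equal $t$ on this input and $1$ on all others. Then
\[
I(f)\ge(1-o(1))\min\{\log M,mr\}-2\log2,
\]
where $o(1)\to0$ as $m\to\infty$, uniformly in $M$. If all remaining neurons are constant, then $I(f)\le mK(t)$.
\end{lemma}

\begin{proof}
Let $E\subseteq\R^m$ be the set where $\prod_ip_t(z_i)>e^{mr}\prod_ip_1(z_i)$. Then $P_1^{\otimes m}(E)\le e^{-mr}$. By the law of large numbers $P_t^{\otimes m}(E)\to1$, also if $K(t)=\infty$. Consider the event that the output of the block of $X$ lies in $E$. It has probability $1-o(1)$ under the joint law of $(X,Z)$, and at most $1/M+e^{-mr}$ under the product of the marginals. Now apply \eqref{eq:test}. For the upper bound, use \eqref{eq:upper} with the constant vector that equals $1$ on all blocks and agrees with the constant neurons.
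\end{proof}

\begin{proof}[Proof of (i)]
Suppose that $k,\lambda,C$ are as in Definition~\ref{def:order}. We derive \eqref{eq:regular}. Fix $t\ne0$ with $K(t)>0$, put $\eta=(\lambda-1)/2$, and let $q\ge q_0:=2^{4k}$ be an integer.

A word in $\{1,\dots,q\}^n$ agrees in more than $n/(2k)$ positions with at most $2^nq^{n-n/(2k)}$ words. The greedy Gilbert--Varshamov construction therefore gives a set $\mathcal X$ of $M\ge q^{n/(4k)}$ words, any two of which agree in at most $n/(2k)$ positions. Let $X$ be uniform on $\mathcal X$.

For each position $l$ and symbol $s$, both $f$ and $g$ have a neuron that equals $t$ if $x_l=s$ and $1$ otherwise. In addition, they have $m=\lfloor\eta n\rfloor$ neurons for each word. In $f$ these are the blocks of Lemma~\ref{lem:blocks}. In $g$ they are constantly $1$.

Take a $k$-tuple containing $d\le k$ distinct words. A pattern with $t$ on exactly one of these words occurs at least $n/2$ times in $g$, and $m$ more times in $f$. The all-ones pattern occurs at least $n(q-k)\ge kn$ times in $f$, and $dm$ more times in $g$. All other counts agree. Thus $f$ and $g$ are $(k,\lambda)$-similar.

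The MI of $g$ is at most the sum of the MIs of its neurons. Since $J(t,\cdot)$ is concave, $I(g)\le nqJ(t,1/q)$. Divide $I(f)\le CI(g)$ by $n$, apply Lemma~\ref{lem:blocks}, and let $n\to\infty$ and then $r\uparrow K(t)$. This gives
\[
\min\Big\{\frac{\log q}{4k},\ \eta K(t)\Big\}\le Cq\,J(t,1/q).
\]
For $\eps\le1/2$, choose $q=\max\{q_0,\lceil1/\eps\rceil\}$, so that $\eps/q_0\le1/q\le\eps$. Concavity and $J(t,1)=0$ give $J(t,\eps)\ge\frac12J(t,1/q)$. This proves \eqref{eq:regular}, with a constant independent of $t$ and $\eps$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $t$ and $r$ with $CK(1/t)<r<K(t)$. Let $f$ consist of the $M$ blocks of Lemma~\ref{lem:blocks} and $(M-2)m$ neurons that are constantly $t$. Obtain $g$ by exchanging the values $1$ and $t$ everywhere. On two distinct inputs, both representations show each of $(t,1)$ and $(1,t)$ exactly $m$ times, and each of $(1,1)$ and $(t,t)$ exactly $(M-2)m$ times. Hence they are $2$-congruent. Lemma~\ref{lem:blocks} applied to $g/t$ gives $I(g)\le mK(1/t)$. For $M\ge e^{mr}$ it gives $I(f)\ge(1-o(1))mr$, which exceeds $CI(g)$ for large $m$.
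\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We have already shown that $G_2$ and $G_3$ are upper bounds. For the reverse inequalities we may assume $I(f)<\infty$.

If $D_1$ is symmetric, replacing $f$ by $|f|$ changes none of $I$, $G_2$, $G_3$. In this case we do so and put $\Gamma=(0,\infty)$. Otherwise we put $\Gamma=\R\setminus\{0\}$. In both cases $h$ vanishes on $\Gamma$ only at $1$, because the law of $\log|D_1|$ cannot be invariant under a nonzero shift.

By \eqref{eq:regular} and \eqref{eq:Jh}, $\min\{K(t),\log2\}\lesssim h(t)$. Since $h(t)\to0$ as $t\to1$, we can fix $\delta>0$ such that
\begin{equation}\label{eq:local}
K(t)\lesssim h(t)\le2\qquad\text{for }t\in[e^{-\delta},e^\delta].
\end{equation}
The \emph{cell} $j(t)$ of $t\in\Gamma$ is the pair formed by the sign of $t$ and the integer nearest to $\delta^{-1}\log|t|$, with ties rounded toward zero. By \eqref{eq:local}, $K(t/s)\lesssim1$ if $j(t)=j(s)$. Call $t$ \emph{near} if $t\in[e^{-\delta/2},e^{\delta/2}]$, and \emph{far} otherwise. The near values form one cell. Fix the probability distribution $\pi(\pm,n)\propto(1+|n|)^{-2}$ on cells.

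\begin{lemma}\label{lem:estimates}
For regular noise with monotone tails, the following hold for $t\in\Gamma$.
\begin{enumerate}
\item[(a)] If $t$ is far, then $h(t)\gtrsim1$ and $K(t)\gtrsim1+\log(1/\pi(j(t)))$.
\item[(b)] If $s$ is near, then $K(t/s)\lesssim K(t)+h(s)$.
\item[(c)] There are constants $c\in(0,1]$ and $C$, depending only on the noise, such that for every finite $L\in[0,K(t)]$ some set $E$ satisfies $P_t(E)\ge c$ and $P_s(E)\le Ce^{-cL}$ for all near $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $|z|p(z)$ is integrable against $\diff z/|z|$, on each of its four tails it decreases toward the end of that tail.

(a) The bound on $h$ follows from its continuity, its limits, and its unique zero. Fix $r$ with $\Prob(|\log|D_1||\le r)\ge1/2$, and let $E=\{z:|\log|z/t||\le r\}$. Then $P_t(E)\ge1/2$. The density of $\log|D_1|$ is integrable and eventually monotone, so it is $O(1/|y|)$ as $|y|\to\infty$. Hence $P_1(E)\lesssim1/|\log|t||$ when $|\log|t||$ is large. By \eqref{eq:test}, $K(t)\ge\frac12\log|\log|t||-O(1)$ for such $t$. Together with $K\ge h\gtrsim1$, this proves (a).

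(b) We first turn regularity into a test. Let $4/c_0\le L\le K(t)$ be finite, $\eps=e^{-L}$, $Q=\eps P_t+(1-\eps)P_1$, and $\ell=\log(p_t/p_1)$. We have $(1-\eps)\KL(P_1\Vert Q)\le\eps$ and $\log(\diff P_t/\diff Q)\le\min\{L,\ell_+\}+\log2$. Hence \eqref{eq:regular} gives
\[
c_0L\le J(t,\eps)/\eps\le\E_{P_t}\min\{L,\ell_+\}+2.
\]
The expectation is thus at least $c_0L/2$. With $c_1=c_0/4$, the set $E_{t,L}=\{p_t>0,\ \ell\ge c_1L\}$ therefore satisfies
\begin{equation}\label{eq:goodtest}
P_t(E_{t,L})\ge c_1,\qquad P_1(E_{t,L})\le e^{-c_1L}.
\end{equation}

Now let $s\in[e^{-\delta},e^\delta]$ and let $4/c_0\le L\le K(ts)$ be finite. Since $\KL(P_{ts}\Vert P_t)=K(s)\lesssim1$, inequality \eqref{eq:test} shows that $P_t(E_{ts,L})\gtrsim1$. Applying \eqref{eq:test} again, now to $P_t$ and $P_1$, gives $L\lesssim1+K(t)$. Therefore
\begin{equation}\label{eq:slow}
K(ts)\lesssim1+K(t)\qquad\text{for }s\in[e^{-\delta},e^\delta].
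\end{equation}
For far $t$, (b) follows from \eqref{eq:slow} and (a). For near $t$, \eqref{eq:local} gives $K(t/s)\lesssim h(t/s)\le2K(t)+2h(s)$.

(c) If $L$ is below any fixed constant, $E=\R$ works. We may thus assume that $L$ is large.

Put $s_0=e^{\delta/2}$. On $F=\{|z|>r_0s_0\}$, the monotone tails give $p_s\le p_{s_0}$ for all near $s$. If $|t|$ exceeds a suitable constant, then $P_t(F)\ge1-c_1/2$. By \eqref{eq:slow}, $K(t/s_0)\gtrsim L$. Apply \eqref{eq:goodtest} to $t/s_0$ and dilate the set by $s_0$. This yields $E'$ with $P_t(E')\ge c_1$ and $P_{s_0}(E')\le e^{-cL}$. Then $E=E'\cap F$ has the required properties. For $|t|$ below a suitable constant, the same argument works with $s_0=e^{-\delta/2}$ and $F=\{|z|<s_0/r_0\}$.

The remaining $t$ lie in at most two compact intervals of $\Gamma$. By iterating \eqref{eq:slow}, on each of them $K$ is either bounded or identically infinite. In the first case $L$ is bounded. In the second, letting $L\to\infty$ in \eqref{eq:goodtest} shows that $E=\{p_1=0\}$ has $P_t(E)\ge c_1$. This set is $P_s$-null for near $s$, because $K(s)<\infty$.
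\end{proof}

\begin{lemma}[One neuron]\label{lem:one}
For regular noise with monotone tails and $N=1$, we have $G_2(f)\lesssim I(f)$.
\end{lemma}

\begin{proof}
Both $G_2$ and $I$ equal the entropy of the indicator of $\{A\ne0\}$ plus $\Prob(A\ne0)$ times their value conditional on $A\ne0$. We may therefore assume $A\in\Gamma$. Write $I=I(f)=\E\,\KL(P_A\Vert\bar P)$, where $\bar P$ is the law of $Z$.

\emph{Entropy of the cell.} For every law of $A$ on $\Gamma$,
\begin{equation}\label{eq:cell}
H(j(A))\lesssim1+I(A;Z).
\end{equation}
Indeed, let $S$ be the indicator of $|\log|D_1||\le r$, with $r$ as above. It is independent of $A$, so
\[
I(A;Z)\ge I(A;Z|S)-\log2\ge\tfrac12I(j(A);Z|S=1)-\log2 .
\]
Given $Z$ and $S=1$, the cell $j(A)$ has only boundedly many possible values. This proves \eqref{eq:cell}.

\emph{Centering.} The Hellinger triangle inequality through $\bar P$ gives $\E h(A/A')\le4I$. Hence $\E h(A/a_0)\le4I$ for some $a_0\in\Gamma$. Dividing $A$ by $a_0$ changes neither side of the claim, so we assume $\E h(A)\le4I$. By Lemma~\ref{lem:estimates}(a), $w:=\Prob(A\text{ is far})\lesssim I$.

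Let $\gamma(t)=-\log\E e^{-K(t/A')}$, so that $G_2=\E\gamma(A)$. Restricting $A'$ to the cell of $t$ gives
\begin{equation}\label{eq:gamma1}
\gamma(t)\le-\log\Prob(j(A)=j(t))+O(1).
\end{equation}
If $w\ge1/2$, then $I\gtrsim1$, and the claim follows from \eqref{eq:cell} and \eqref{eq:gamma1}. Let $w<1/2$. Restricting $A'$ to near values, and using Jensen's inequality and Lemma~\ref{lem:estimates}(b), gives
\begin{equation}\label{eq:gamma2}
\gamma(t)\le-\log(1-w)+\E[K(t/A')\mid A'\text{ near}]\lesssim K(t)+I.
\end{equation}
Use \eqref{eq:gamma2} for near $t$ and the better of the two bounds for far $t$. We obtain
\[
G_2\lesssim I+\E[K(A);\,A\text{ near}]+w\big(1+H(j(A)\mid A\text{ far})\big)+\E\big[\min\{K(A),\log\tfrac1w\};\,A\text{ far}\big],
\]
where the last two terms are absent if $w=0$.

The second term is $\lesssim\E h(A)\le4I$ by \eqref{eq:local}. The third is $\lesssim w+I$, by \eqref{eq:cell} for the conditional law and the inequality $w\,I(A;Z\mid A\text{ far})\le I$. For the last term, let $t$ be far and $L=\min\{K(t),\log(1/w)\}$. The set $E$ of Lemma~\ref{lem:estimates}(c) satisfies
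\[
P_t(E)\ge c,\qquad\bar P(E)\le w+Ce^{-cL}\le(1+C)e^{-cL}.
\]
By \eqref{eq:test}, $L\lesssim1+\KL(P_t\Vert\bar P)$. Integrating over far $t$ bounds the last term by a constant times $w+I$. Since $w\lesssim I$, the proof is complete.
\end{proof}

The next step conditions on an additional observation in order to decouple the neurons. This device is familiar from pinning arguments and decompositions into product measures \citep{montanari2008,austin2020}.

\begin{lemma}[Centers]\label{lem:centers}
For regular noise with monotone tails and every $N$, there is a random vector $\hat A\in(\Gamma\cup\{0\})^N$ with
\[
R:=I(A;\hat A)+\E\,\kappa(A,\hat A)\lesssim I(f).
\]
\end{lemma}

\begin{proof}
Let $U=A\circ D'$ with fresh noise $D'$. Since $Z_i$ and $U$ are independent given $A$,
\[
I(A_i;Z_i|U)=I(A;Z_i)-I(U;Z_i)\le I(A;Z_i)-I(U_{<i};Z_i)=I(A;U_i|U_{<i}).
\]
The last step uses that $(A,U_{<i},Z_i)$ and $(A,U_{<i},U_i)$ have the same law. By the chain rule, $\sum_iI(A_i;Z_i|U)\le I(f)$.

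Let $\mu_{i,U}$ be the conditional law of $A_i$ given $U$. Applying Lemma~\ref{lem:one} to these laws gives
\begin{equation}\label{eq:sumone}
-\sum_i\E\log\int e^{-\kappa(A_i,b)}\mu_{i,U}(\diff b)\lesssim\sum_iI(A_i;Z_i|U)\le I(f).
\end{equation}
In particular, the integrals are almost surely positive. Given $(A,U)$, draw the $\hat A_i$ independently from $\rho_i(\diff b)\propto e^{-\kappa(A_i,b)}\mu_{i,U}(\diff b)$. Then
\[
I(A;\hat A)\le I(A;U)+I(A;\hat A|U)\le I(f)+\sum_i\E\,\KL(\rho_i\Vert\mu_{i,U}).
\]
Add $\E\kappa(A,\hat A)$ to both sides. The equality case of \eqref{eq:gibbs} and \eqref{eq:sumone} give the claim.
\end{proof}

It remains to remove the centers. Since $R<\infty$, the vectors $A$ and $\hat A$ almost surely have the same zeros. Put $T_i=A_i/\hat A_i$, with $0/0=1$, so that $\sum_i\E K(T_i)\le R$. Below, $A'$ and $A''$ are coupled with $A$ and each has the same joint law with $\hat A$ as $A$ does. We define $T_i'$ and $T_i''$ accordingly, so that $\kappa(A_i,A_i')=K(T_i/T_i')$. Let $\mu$ be the law of $A$.

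\begin{proof}[Proof that $G_3\lesssim R$]
Let $A'$ be a conditionally independent copy of $A$ given $\hat A$. Put
\[
\mathcal O=\{i:T_i'\text{ is far}\},\qquad V=\big(\hat A,\,A',\,(j(T_i))_{i\in\mathcal O}\big).
\]
Let $A''$ be a conditionally independent copy of $A$ given $V$. Almost surely, $j(T_i'')=j(T_i)$ for all $i\in\mathcal O$. Thus $A''$ is close to $A$ at every neuron where $A'$ is far from the center.

Let $\phi_i=-\log\big(\frac12e^{-K(T_i/T_i')}+\frac12e^{-K(T_i/T_i'')}\big)$. This is at most the larger of the two divergences, and at most the smaller plus $\log2$. We claim that
\begin{equation}\label{eq:phi}
\phi_i\lesssim K(T_i)+K(T_i')+K(T_i'').
\end{equation}
There are three cases, in which we use Lemma~\ref{lem:estimates} and $h\le K$.
\begin{itemize}
\item If $T_i'$ is far, then $T_i$ and $T_i''$ share a cell, so $\phi_i\lesssim1\lesssim K(T_i')$.
\item If $T_i'$ is near and $T_i''$ is far, then $\phi_i\le K(T_i/T_i')+\log2$. The first term is $\lesssim K(T_i)+K(T_i')$ and the second is $\lesssim K(T_i'')$.
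\item If both are near, Lemma~\ref{lem:estimates}(b) bounds both divergences.
\end{itemize}
This proves \eqref{eq:phi}, and hence $\sum_i\E\phi_i\lesssim R$.

Next we bound the cost of the coupling. We have $I(A;A'|\hat A)=0$, and we can encode the cells in $V$ with $\pi$. Therefore
\[
I(A;V)\le I(A;\hat A)+\E\sum_{i\in\mathcal O}\log\frac1{\pi(j(T_i))}.
\]
By Lemma~\ref{lem:estimates}(a), each summand is $\lesssim1+K(T_i)\lesssim K(T_i')+K(T_i)$. So $I(A;V)\lesssim R$. By data processing,
\[
\KL\big(\mathrm{Law}(A,A',A'')\,\Vert\,\mu^{\otimes3}\big)=I(A;A')+I(A'';A,A')\le I(A;\hat A)+I(A;V)\lesssim R.
\]
Finally, apply \eqref{eq:gibbs} for each value of $A$, with $\nu=\mu^{\otimes2}$ and with $\rho$ the conditional law of $(A',A'')$. Averaging shows that $G_3(f)$ is at most this divergence plus $\sum_i\E\phi_i$.
\end{proof}

\begin{proof}[Proof that $G_2\lesssim R$ for balanced noise]
Given $(A,\hat A)$, let $\Lambda_i=j(T_i)$ if $T_i$ is far, and draw $\Lambda_i$ independently from $\pi$ otherwise. Put $V=(\hat A,\Lambda)$. Comparing the conditional law of $\Lambda$ with $\pi^{\otimes N}$ gives
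\[
I(A;V)\le I(A;\hat A)+\E\sum_{i:\,T_i\text{ far}}\log\frac1{\pi(j(T_i))}\lesssim R.
\]
Let $A'$ be a conditionally independent copy of $A$ given $V$. Then $I(A;A')\lesssim R$, and we claim that $K(T_i/T_i')\lesssim K(T_i)+K(T_i')$. If $T_i'$ is near, this is Lemma~\ref{lem:estimates}(b). If $T_i$ is near, balance gives $K(T_i/T_i')\lesssim K(T_i'/T_i)$, and the same lemma applies. If both are far, then $j(T_i)=\Lambda_i=j(T_i')$, so $K(T_i/T_i')\lesssim1\lesssim K(T_i)$. By \eqref{eq:gibbs},
\[
G_2(f)\le I(A;A')+\E\kappa(A,A')\lesssim R.\qedhere
\]
\end{proof}

Together with Lemma~\ref{lem:centers}, this proves Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:trichotomy} and Corollary~\ref{cor:comparison}}
\label{app:trichotomy}

For $\Phi\ge0$ and $\lambda\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
-\log\E e^{-\lambda\Phi}\le-\lambda\log\E e^{-\Phi}.
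\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trichotomy}]
For $k\in\{2,3\}$, the kernel in $G_k$ is $e^{-\Phi}$, where $\Phi$ is a sum over neurons of a nonnegative function of $k$ activations. If $f$ and $g$ are $(k,\lambda)$-similar, then $\Phi_f\le\lambda\Phi_g$, and so $G_k(f)\le\lambda G_k(g)$. Hence $G_k\lesssim I$ implies $I(f)\lesssim\lambda I(g)$, and the order is at most $k$.

Conversely, by Theorem~\ref{thm:obstructions}, finite order implies regularity, and order $2$ also implies balance. By Theorem~\ref{thm:main}, these conditions imply $G_3\lesssim I$ and $G_2\lesssim I$, respectively. This closes both cycles of implications. Since the order is never $1$, all statements follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comparison}]
Suppose that $K\le C'\tilde K$ with $C'\ge1$. View $G_3$ as an expectation over the crossover vector and apply \eqref{eq:jensen}. This gives $I\le G_3\le C'\tilde G_3$, and Theorem~\ref{thm:main} bounds $\tilde G_3$. Conversely, apply $I\le C\tilde I$ to the blocks of Lemma~\ref{lem:blocks} with $M\ge e^{mr}$. Letting $m\to\infty$ gives $r\le C\tilde K(t)$ for all $r<K(t)$.
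\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

\begin{proof}
For log-normal noise, $Z$ reveals the signs and zeros of $A$. Pair counts determine whether two inputs have the same signs and zeros. Within each resulting class, they determine the Euclidean distances between the vectors $\log|f(x)|$, taken over the nonzero neurons. These vectors are therefore determined up to an isometry, and the noise added to them is isotropic Gaussian. This proves the converse statement. Now assume the hypothesis of the first statement.

\emph{Step 1: MI determines Hellinger integrals.} Consider $M$ inputs with positive activations and output densities $q_1,\dots,q_M$. Let $\nu$ be the law of the posterior vector $\omega$ under the uniform prior. For a prior $\mu$, the MI equals a linear function of $\mu$ minus
\[
M\int\langle\mu,\omega\rangle\log\langle\mu,\omega\rangle\,\nu(\diff\omega).
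\]
At the uniform prior, its derivative of order $n\ge2$ in a direction $v$ with $\sum_xv_x=0$ is a nonzero multiple of $\int\langle v,\omega\rangle^n\nu(\diff\omega)$. The first moment is zero, and $\nu$ is supported on the simplex. So MI, as a function of the prior, determines $\nu$. It thus determines
\[
\int\prod_xq_x^{\alpha_x}=M\int\prod_x\omega_x^{\alpha_x}\,\nu(\diff\omega)
\]
for all positive weights $\alpha_x$ with sum one. These integrals factorize over the neurons, and they must agree for $k$-congruent representations.

\emph{Step 2: Positivity of the density.} Take inputs $0,1,\dots,k+1$. For $S\subseteq\{1,\dots,k+1\}$, consider the neuron that equals $t>0$ on $S$ and $1$ elsewhere. Let $f$ consist of the neurons with $|S|$ even and $g$ of those with $|S|$ odd. Any $k$ inputs omit an element of $\{1,\dots,k+1\}$, and toggling that element shows that $f$ and $g$ are $k$-congruent.

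Let $t$ be close to $1$, so that $h(t)<2$ and $\psi(\theta)=\log\int p_1^{1-\theta}p_t^\theta$ is finite on $(0,1)$. Give weight $\theta$ to each input other than $0$. Step~1 yields $\sum_{S\ne\emptyset}(-1)^{|S|}\psi(|S|\theta)=0$. Letting $\theta\downarrow0$ gives $\log P_1(p_t>0)=\psi(0+)=0$. Thus $\{p>0\}$ is invariant, up to null sets, under dilations close to $1$, and hence under all positive dilations. On each half-line, $p$ is therefore either zero almost everywhere or positive almost everywhere. We discard a half-line of the first kind.

\emph{Step 3: Log-likelihood ratios are jointly Gaussian.} Fix $t_1,\dots,t_n>0$. The function
\[
\Psi(\theta)=\log\E_{P_1}\exp\Big(\sum_l\theta_l\log\frac{p_{t_l}}{p_1}\Big)
\]
is finite and smooth on $\{\theta_l>0,\ \sum_l\theta_l<1\}$. Choose indices $l_1,\dots,l_{k+1}$ and modify Step~2 so that neuron $S$ equals $t_{l_i}$ on each input $i\in S$. Add $n$ inputs, such that all neurons equal $t_l$ on the $l$-th of them. The representations remain $k$-congruent. For small $\alpha_i>0$, Step~1 gives
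\[
\sum_S(-1)^{|S|}\,\Psi\Big(\theta+\sum_{i\in S}\alpha_ie_{l_i}\Big)=0.
\]
So all derivatives of $\Psi$ of order $k+1$ vanish, and $\Psi$ is a polynomial. By the theorem of \citet{marcinkiewicz1939}, a random variable whose cumulant generating function is a polynomial near zero is Gaussian, possibly degenerate. Apply this to all linear combinations of the log-likelihood ratios, after exponentially tilting $P_1$ by an interior $\theta$. Undoing the tilt preserves Gaussianity. Hence the log-likelihood ratios are jointly Gaussian under $P_1$.

\emph{Step 4: The density.} On each remaining half-line write $|z|=e^y$ and $|z|p(z)=e^{-V(y)}$, suppressing the sign in the notation. The log-likelihood ratio for $t=e^u$ is $\ell_u=V(y)-V(y-u)$. It is Gaussian with $\E e^{\ell_u}=1$, so its mean is $-v_u/2$, where the variance $v_u$ satisfies $e^{-v_u/8}=1-h(e^u)/2$. Thus $\E\ell_u^2$ is locally bounded in $u$, and Fubini's theorem shows that $V$ is locally integrable.

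For smooth, compactly supported $\varphi$, the function
\[
W_\varphi=(V*\varphi)'=-\int\varphi'(u)\ell_u\,\diff u
\]
lies in the closed span of the $\ell_u$ in $L^2(P_1)$. So the $W_\varphi$ are jointly Gaussian. They are also smooth in $y$. Any two of them take their joint values on at most two smooth curves, a null set of the plane, and must therefore be affinely dependent.

Consequently, the $W_\varphi$ and the constants span a space of dimension at most two, which is closed under differentiation. Since $V$ is not affine, this space is spanned by $1$ and a nonconstant $W$. Then $W'=aW+b$, with the same $a,b$ on both half-lines. If $a\ne0$, then on each half-line every $V*\varphi$, and hence $V$, lies in the span of $1$, $y$, $e^{ay}$. Integrability of $e^{-V}$ forces the coefficient of $e^{ay}$ to be positive on each half-line. But then $\ell_1$ is nonconstant and bounded on one side, so it is not Gaussian. Hence $a=0$, and the same reasoning shows that $V$ is quadratic on each half-line.
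\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

\begin{proof}
The following two properties imply regularity:
\begin{enumerate}
\item[(1)] $\min\{K(t),1\}\lesssim h(t)$ for all $t\ne0$;
\item[(2)] for some constants $c,C>0$ and every $t\ne0$, there is a set $E$ with $P_t(E)\ge c$ and $P_1(E)\le Ce^{-cK(t)}$.
\end{enumerate}
To see this, put $L=\min\{K(t),\log(1/\eps)\}$. By (2) and \eqref{eq:test},
\[
J(t,\eps)/\eps\ge\KL(P_t\Vert\eps P_t+(1-\eps)P_1)\ge c'L-C'.
\]
This suffices if $L\ge2C'/c'$. Otherwise $L\lesssim\min\{K(t),1\}\lesssim J(t,\eps)/\eps$, by (1) and \eqref{eq:Jh}.

(i) Log-normal noise has monotone tails. Let $s^2$ be the variance of $\log D_1$. For $t>0$ we have $K(t)=(\log t)^2/(2s^2)=K(1/t)$ and $h=2(1-e^{-K/4})$. In (2), take the half-line that starts at the median of $P_t$ and points away from the median of $P_1$. For $t<0$, the laws $P_t$ and $P_1$ are mutually singular, and all conditions are immediate. So the noise is regular and balanced.

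(ii) Gaussian noise has monotone tails, since the derivative of $\log(|z|p(z))$ has finitely many zeros. Property (1) follows from \eqref{eq:gauss} and $h=2(1-e^{-\beta(t,1)})$. For (2) and large $|t|$, the set $\{|z|\ge|t|\}$ has constant $P_t$-probability and $P_1$-probability at most $2e^{-(|t|-1)^2/(2\sigma^2)}$. For small $|t|$, the set $\{|z|\le|t|\}$ has constant $P_t$-probability and $P_1$-probability $O(|t|)$. For all other $t$, the divergence $K(t)$ is bounded and $E=\R$ works. So the noise is regular. It is not balanced, because $K(t)/K(1/t)\to\infty$ as $t\to\infty$.

(iii) For bounded noise, $K(t)=\infty$ for all $t>1$, whereas $J(t,1/2)\le h(t)\to0$ as $t\downarrow1$. So the noise is not regular, and Theorem~\ref{thm:obstructions}(i) applies.

(iv) Let $X$ be uniform on $M$ inputs, where $M>k$ is a multiple of $k$, and put $r_l=lM/k$ for $l=1,\dots,k$. Lagrange interpolation gives rational numbers $c_l$ with $|c_l|\le\binom kl$ such that
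\begin{equation}\label{eq:lagrange}
Q(1)=\sum_{l=1}^kc_lQ(r_l)\qquad\text{for all polynomials $Q$ of degree less than }k.
\end{equation}
Identify a neuron with values in $\{1,t\}$ with the set of inputs on which it equals $t$. An $r$-family is a collection of neurons containing every set of size $r$ equally often. Let $f$ contain a $1$-family of size $nM$ and, for each $l$ with $c_l<0$, an $r_l$-family of size $nM|c_l|/r_l$. Let $g$ contain an $r_l$-family of size $nMc_l/r_l$ for each $l$ with $c_l>0$. Choose $n$ so that all multiplicities are integers, and equalize the widths with neurons that are constantly $1$.

In an $r$-family of size $s$, the number of neurons that equal $t$ on $d$ given inputs is
\[
s\,\frac{r(r-1)\cdots(r-d+1)}{M(M-1)\cdots(M-d+1)}.
\]
For $1\le d\le k$, this is $sr$ times a polynomial in $r$ of degree less than $k$. By \eqref{eq:lagrange}, the totals agree for $f$ and $g$. Inclusion--exclusion shows that $f$ and $g$ are $k$-congruent.

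Let $t>1$, let $b$ be the right endpoint of the support of the noise, and put $\theta=P_t((b,\infty))$. This is also the total variation distance between $P_t$ and $P_1$. Each neuron is therefore a degraded binary erasure channel and carries at most $\theta\log2$ nats. Since $g$ has at most $nk2^k$ nonconstant neurons, $I(g)\le nk2^k\theta\log2$. In $f$, an output above $b$ in the $1$-family identifies $X$, so $I(f)\ge(1-(1-\theta)^n)\log M$. Letting $t\downarrow1$ gives
\[
\liminf\frac{I(f)}{I(g)}\ge\frac{\log M}{k2^k\log2},
\]
and $M$ can be arbitrarily large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}
\label{app:gap}

\begin{proof}
Put $\tau=\log N/\log\log N$.

\emph{Lower bound.} Use the pair from the proof of Theorem~\ref{thm:obstructions}(ii) with $m=1$, $M=\lfloor N/2\rfloor$ and $t=\log N$. Pad both representations to width $N$ with the same constant neurons. By \eqref{eq:gauss},
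\[
I(g)\le K(1/t)\le\log\log N+1/(2\sigma^2).
\]
In $f$, consider the event that the output of the neuron belonging to $X$ is at least $t$. It has probability $1/2$ under the joint law. Under the product of the marginals, its probability is at most $1/M+e^{-(t-1)^2/(2\sigma^2)}\le2/M$ for large $N$. By \eqref{eq:test}, $I(f)\ge\frac12\log(M/2)-\log2$. Hence $\Delta_N\gtrsim\tau$.

\emph{Upper bound.} If $f$ and $g$ are $2$-congruent, then $B(f)=B(g)\le I(g)$ by \eqref{eq:pairwise}. It therefore suffices to show that $I(f)\lesssim1+\tau B(f)$. By \eqref{eq:gibbs}, there is $\hat A$ with
\[
I(A;\hat A)+\E\beta(A,\hat A)\le B(f).
\]
Put $T_i=A_i/\hat A_i$, with $0/0=1$. By \eqref{eq:gauss}, $K(t)\lesssim\beta(t,1)$ for $|t|\le e$. For $|t|\ge e$ we have $K(t)\lesssim t^2$ and $\beta(t,1)\gtrsim\log|t|$. Hence $K(t)\lesssim\tau\beta(t,1)$ whenever $|t|\le\sqrt{\log N}$.

Let $n_i=0$ if $|T_i|\le\sqrt{\log N}$, and $n_i=\lceil\log|T_i|\rceil$ otherwise. Define a new center by $\check A_i=e^{n_i}\hat A_i$. If $n_i>0$, then $\kappa(A_i,\check A_i)\lesssim1$. Altogether, $\kappa(A,\check A)\lesssim\tau\beta(A,\hat A)$.

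Encode each $n_i$ with the distribution that gives mass $1-1/N$ to $0$ and mass $2^{-n}/N$ to $n\ge1$. This yields
\[
H(n_1,\dots,n_N)\le2+\E\sum_{i:\,n_i>0}(\log N+n_i\log2)\lesssim1+\tau\,\E\beta(A,\hat A),
\]
because $\beta(T_i,1)\gtrsim\log|T_i|>\frac12\log\log N$ whenever $n_i>0$. Finally, \eqref{eq:upper} gives
\[
I(f)\le I(A;\hat A)+H(n_1,\dots,n_N)+\E\kappa(A,\check A)\lesssim1+\tau B(f).\qedhere
\]
\end{proof}

\end{document}
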